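# Approximating Incentive Equilibria with Public Lotteries in Stochastic Mean-payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incentive equilibrium, a leader tells her followers how to move and pays them to comply. Gupta, Deepak, Padarthi, Schewe and Trivedi analysed these equilibria for pure strategies in deterministic mean-payoff games. We extend the algorithmic part of their theorem to turn-based stochastic games in which the leader may hold public lotteries. An optimal profile can then fail to exist, so we approximate the leader's value while keeping stability exact.

Consider a game $\mathcal G$ with $k$ followers and rewards in $[0,1]$. Once $k$ two-player zero-sum games are solved, the value can be approximated within $\varepsilon$ in time $(k/\varepsilon)^{O(k)}|\mathcal G|^{O(1)}$, and an $\varepsilon$-optimal stable profile can be constructed in time $(|\mathcal G|/\varepsilon)^{O(k)}$. Some such profile uses only $(k/\varepsilon)^{O(k)}$ memory states. When $k$ is part of the input and $1/\varepsilon$ is given in unary, the approximation problem is PSPACE-complete. Under the exponential time hypothesis, the exponent $O(k)$ cannot be replaced by $o(k)$.

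## 1 Introduction

In a multi-player mean-payoff game, the players move a token through a finite graph, and each of them earns the long-run average of his or her edge rewards. Gupta et al. [9] give one player, the leader, two powers. She assigns strategies to the other players, her followers, and she may pass some of her payoff to them. A profile is stable if no follower gains by deviating. An *incentive equilibrium* is a stable profile that is best for the leader.

The main result of [9] is that incentive equilibria exist and that their decision problem is NP-complete. For $n$ vertices and $k$ followers, the problem reduces to $k$ two-player mean-payoff games and $n^{O(k)}$ linear programs. This analysis needs a profile to define a single play. Arenas are therefore deterministic, and randomised strategies are set aside because of the undecidability results of Ummels and Wojtczak [18].

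We admit chance vertices and let the leader draw her instructions by public lottery. The following example shows that lotteries change the problem even without chance vertices.

**Example 1.** The token starts at $x_2$ on the cycle
$$x_2\to u_a\to x_1\to u_b\to x_2,$$
where all rewards are $0$. Follower $i$ owns $x_i$ and may leave from there to a sink $c$. The leader owns $u_a$ and $u_b$, from which she may leave to the sinks $a$ and $b$, respectively. The loops at the sinks carry these rewards.

| sink | leader | follower 1 | follower 2 |
|---|---|---|---|
| $a$ | $1$ | $1$ | $0$ |
| $b$ | $1$ | $0$ | $1$ |
| $c$ | $0$ | $1/2$ | $1/2$ |

A pure profile that ends in $a$ or $b$ must pay $1/2$ to the follower who earns nothing there. If the leader instead leaves with a small probability at each opportunity, both followers always expect almost $1/2$, and she keeps almost $1$. She cannot keep exactly $1$ (Theorem 1).

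***Related Work.*** The complexity of Nash and leader equilibria in mean-payoff games was studied in [18,10]. Recommendations that are revealed only when they are due come from extensive-form correlated equilibria [17]. Zhang, Cheng and Conitzer [20] compute the Stackelberg version of these equilibria exactly, for two players and a finite horizon. Gan and Majumdar [7] approximate optimal correlated equilibria in discounted multi-player games, allowing small violations of stability. Brice, Henzinger and Thejaswini [3] show that approximate constrained existence of Nash equilibria in stopping games is in EXPTIME and is PSPACE-hard. We assume no horizon, discounting or stopping condition.

Several tools below are borrowed. Increasing Lagrange multipliers as state variables are due to Marcet and Marimon [12]. Zhang et al. [19] use multipliers to turn optimal equilibria in game trees into zero-sum games. Promised payoffs as state variables are classical [1], as is the use of end components and flows for mean payoffs [2]. Small quitting probabilities, as in Example 1, are familiar from Dynkin games [16].

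The two-player zero-sum games that we use as a subroutine are solvable in strongly polynomial time on deterministic arenas, by a result of OpenAI refined by Comin [5]. On stochastic arenas their threshold problem has a quasi-polynomial algorithm [13].

***Contributions.*** Our main result, Theorem 2, extends the reduction to two-player games of [9] to stochastic arenas and lotteries, up to an additive error. Its core is a turn-based zero-sum game on $(N+1)^k$ copies of the arena, whose value is within $O(k/\sqrt N)$ of the leader's value. This error depends neither on the size of the arena nor on its transition probabilities. As a result, the running time is a function of $k$ and $\varepsilon$ times a fixed polynomial in the size of the game.

The same game gives a memory bound that is independent of the arena, and an algorithm in polynomial space. Theorem 3 supplies the matching hardness results, which hold on the deterministic arenas of [9].

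***Organisation.*** Section 2 defines the model and characterises stability. Section 3 proves the approximation and construction results. Section 4 treats the complexity for an unbounded number of followers, and Section 5 discusses the limits of the results.

## 2 Incentive equilibria with lotteries

The players are the leader $l$ and the followers $1,\dots,k$, where $k\ge1$. For a vector $z=(z_l;z_1,\dots,z_k)$ we write $\bar z=(z_1,\dots,z_k)$. Vectors are compared coordinatewise, and a scalar added to a vector is added to each coordinate.

**Definition 1 (Arena).** A game $\mathcal G$ consists of the following.

- A finite directed graph $(V,E)$ with an initial vertex $v_0$. Every vertex has an outgoing edge, and parallel edges are allowed.
- A partition of $V$ into the vertices of each player and the chance vertices.
- For each chance vertex, positive rational probabilities $\Delta(e)$ on its outgoing edges that sum to $1$.
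- For each player $q$, rational rewards $r_q:E\to[0,1]$.

We write $|\mathcal G|$ for the length of the encoding. The *raw payoff* of $q$ on a play, also denoted $r_q$, is the limit inferior of the average rewards.

**Definition 2 (Profile).** In each step the leader first draws a public signal from a countable set. Its distribution may depend on the *history*, that is, on all earlier signals and edges. The history and the signal determine a non-negative payment to each follower and, unless the token is on a chance vertex, a recommended edge. Then chance or the owner of the vertex moves. The leader obeys her own recommendations, while a follower may choose any outgoing edge. A *profile* specifies all lotteries, payments and recommendations.

Let $\iota_p$ be the limit inferior of the average payments to follower $p$. As in [9], the overall payoffs are
$$\rho_p=r_p+\iota_p,\qquad \rho_l=r_l-\sum_p\iota_p .$$
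Probabilities and expectations refer to obedient play unless stated otherwise. We consider only profiles in which every $\mathbb E[\iota_p]$ is finite.

**Definition 3 (Incentive equilibria).** A profile is *stable* if no follower can increase his expected overall payoff by disobeying while the others obey. It is *subgame perfect* if this also holds after every history that can occur, including after disobedience. The value $\mathrm{Val}(\mathcal G)$ is the supremum of $\mathbb E[\rho_l]$ over stable profiles. A stable profile is an *incentive equilibrium* if it attains this value, and an *$\varepsilon$-incentive equilibrium* if it comes within $\varepsilon$ of it.

Without chance vertices and with deterministic signals, these are the notions of [9]. A profile *uses $M$ memory states* if the leader only needs to retain an element of a set of size $M$, besides the latest recommendation and edge.

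Let $\mathcal G_p$ be the zero-sum game in which follower $p$ maximises his expected raw payoff and all other players jointly minimise it. Both sides have pure memoryless strategies that are optimal from every vertex, and the values $\mathrm{val}_p(v)$ are rationals of polynomial size [11,8]. *Solving* $\mathcal G_p$ means finding these values and strategies.

An *edge of $p$* is an edge that leaves a vertex $v$ owned by $p$. For such an edge let $\theta_p(e)=\mathrm{val}_p(v)$, and let $\theta_p(e)=0$ for all other edges. Write $\theta(e)=(\theta_1(e),\dots,\theta_k(e))$. A profile is *safe* if
$$\mathbb E[\bar\rho\mid h]\ge\theta(e)$$
for every history $h$ of positive probability that ends with an edge $e$.

The next lemma adapts the reward and punish construction of [9,10].

**Lemma 1.** *Every stable profile is safe. Every safe profile can be made subgame perfect by changing it only after a disobedient move, at the cost of $k$ further memory states.*

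*Proof.* Suppose that safety fails at $h$ for follower $p$. Since $\rho_p\ge0$, the last edge $e$ of $h$ is an edge of $p$. Let $p$ obey until this edge is recommended, and then switch to his optimal strategy in $\mathcal G_p$. Payments are non-negative, so he then expects at least $\theta_p(e)$, which is a strict gain.

For the second claim, change a safe profile as follows. If $p$ was the last follower to disobey, recommend the optimal strategies of both sides in $\mathcal G_p$, pay nothing to $p$, and pay $1$ per step to every other follower.

In this situation $p$ is already playing a best response. Any other follower gets at least $1$ by obeying and at most $1$ by disobeying. Before any disobedience, a follower $p$ who first refuses a recommended edge $e$ expects at most $\theta_p(e)$. By safety, obedience gives him at least as much. Summing over the disjoint histories at which he first disobeys shows that no deviation is profitable. ∎

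It therefore suffices to optimise over safe profiles.

**Theorem 1.** *In Example 1, the best pure stable profile gives the leader $1/2$. With lotteries her value is $1$, and no incentive equilibrium exists.*

*Proof.* We have $\mathrm{val}_i(x_i)=1/2$. A pure profile gives the leader a positive payoff only if it ends in $a$ or $b$. A payment of $1/2$ to one follower is then necessary and sufficient for safety.

Now let the followers continue, and let the leader leave with probability $q>0$ at each opportunity. At his own vertex, each follower expects the raw payoff $(1-q)/(2-q)\ge 1/2-q/2$. Paying $q/2$ to each is safe and leaves $1-q$ to the leader.

Suppose that a safe profile gives her $1$. Then almost surely $\iota_1=\iota_2=0$ and the play ends in $a$ or $b$, so $\rho_1+\rho_2=1$. Take a history $h$ of positive probability that ends with $x_2\to u_a$, and let $q$ be the probability that the next move goes to $a$. If it does not, the play takes $x_1\to u_b$. There follower 1 expects at least $1/2$, so follower 2 expects at most $1/2$. Hence
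$$1/2\le\mathbb E[\rho_2\mid h]\le(1-q)/2,$$
and $q=0$. By symmetry the leader never leaves at $u_b$ either, a contradiction. ∎

## 3 Approximation and construction

In view of Theorem 1, we aim for $\varepsilon$-incentive equilibria. Throughout, $1/\varepsilon\ge2$ is an integer.

**Theorem 2.** *Let $\mathcal G$ be a turn-based stochastic mean-payoff game with $k$ followers and rewards in $[0,1]$, in which the leader may hold public lotteries. Assume that solutions of $\mathcal G_1,\dots,\mathcal G_k$ are given.*

1. *$\mathrm{Val}(\mathcal G)$ can be computed up to an additive error $\varepsilon$ in time $(k/\varepsilon)^{O(k)}|\mathcal G|^{O(1)}$.*
2. *There is a subgame perfect $\varepsilon$-incentive equilibrium with $(k/\varepsilon)^{O(k)}$ memory states.*
3. *A subgame perfect $\varepsilon$-incentive equilibrium with finite memory can be constructed in time $(|\mathcal G|/\varepsilon)^{O(k)}$.*

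We first describe the long-run behaviour of safe profiles. We then define a two-player game and compare its value with $\mathrm{Val}(\mathcal G)$ in both directions, which gives parts 1 and 2. Part 3 is proved last. Fix
$$N=(5k/\varepsilon)^2,\qquad \Gamma=\{0,\tfrac1N,\dots,1\}^k .$$

### 3.1 Settlements and controllers

An *end component* is a non-empty strongly connected set $C$ of edges that contains all outgoing edges of each of its chance vertices. Let $\Phi(C)$ be the polytope of probability vectors $x$ on $C$ that conserve flow at every vertex and split according to $\Delta$ at chance vertices. Put $r_q(x)=\sum_e x(e)r_q(e)$.

We use a standard consequence of the Borel–Cantelli lemma and the strong law of large numbers (cf. [2]). Under any profile, almost surely, the edges taken infinitely often form an end component $C$, and every accumulation point of the edge frequencies lies in $\Phi(C)$.

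For $g\in\Gamma$, a *$g$-component* is an end component that is maximal among those whose edges all satisfy $\theta(e)\le g$. For fixed $g$, these components are vertex-disjoint and computable in polynomial time. Each defines a non-empty polytope
$$Z(g,C)=\Big\{z:\ z_l=r_l(x)-\sum_pI_p,\ \ z_p=r_p(x)+I_p,\ \ x\in\Phi(C),\ I\ge0,\ g\le\bar z\le1\Big\}.$$

The set $Z(v)$ of *settlements* at $v$ is the union of all $Z(g,C)$ for which $C$ passes through $v$, together with the *default* point $(-k;1,\dots,1)$. For $\lambda\in\Gamma$ let
$$S(v,\lambda)=\max\{z_l+\lambda\cdot\bar z:\ z\in Z(v)\}.$$
This number can be computed with at most $|\Gamma|$ linear programs.

**Lemma 2.**

*(a) For each $z\in Z(v)$, there are memoryless randomised recommendations and constant payments that, starting from $v$, use only edges with $\theta(e)\le\bar z$ and almost surely give $\bar\rho\ge\bar z$ and $\rho_l\ge z_l-2k/N$.*

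*(b) Under a safe profile, almost surely, every vertex $v$ that is visited infinitely often satisfies $\rho_l+\lambda\cdot\bar\rho\le S(v,\lambda)+k/N$ for all $\lambda\in\Gamma$.*

*Proof.* (a) For the default point, recommend fixed edges and pay $1$ to every follower. Otherwise let $z$ arise from $g,C,x,I$. Let $x^\circ\in\Phi(C)$ be the stationary edge distribution obtained when all players choose uniformly within $C$, and put $x'=(1-\frac1N)x+\frac1Nx^\circ$.

Choosing edges in proportion to $x'$ gives an irreducible Markov chain on $C$, whose edge frequencies converge to $x'$ almost surely. Pay $I_p+1/N$ to each follower $p$. Since $r_q(x')\ge r_q(x)-1/N$, the followers get at least $\bar z$. The leader loses at most $(k+1)/N\le2k/N$.

(b) Let $C$ be the end component of the play, and let $x\in\Phi(C)$ be an accumulation point of its edge frequencies. Then $r_q\le r_q(x)$ for every player $q$. By Lévy's zero–one law, the conditional expectations of $\bar\rho$ along the play converge to $\bar\rho$ almost surely. Safety therefore gives $\bar\rho\ge\theta(e)$ for all $e\in C$.

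Let $g$ be the least element of $\Gamma$ above all these $\theta(e)$. Then $g\le\bar\rho+1/N$, and $C$ is contained in a $g$-component. Put $I_p=\max\{0,g_p-r_p(x)\}$, so that $I_p\le\iota_p+1/N$. The settlement $z\in Z(v)$ defined by $x$ and $I$ satisfies
$$z_l+\lambda\cdot\bar z=r_l(x)+\sum_p\lambda_pr_p(x)-\sum_p(1-\lambda_p)I_p\ \ge\ \rho_l+\lambda\cdot\bar\rho-k/N. \qquad∎$$

It remains to steer the play to a settlement. We call the elements of $V\cup E$ *nodes*. There is an *arc* from each vertex to each of its outgoing edges, and from each edge to its target. We put $\theta(v)=0$ for vertices $v$.

**Definition 4 (Controller).** A controller is a finite Markov chain whose states are located at nodes, with the following properties.

- Each transition follows an arc or stays at its node.
- From a state at a chance vertex, conditional on following an arc, that arc has distribution $\Delta$.
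- Each absorbing state is located at a vertex $v$ and labelled with a settlement in $Z(v)$.
- The chain is absorbed almost surely from every state.

Let $y(s)$ be the expected final settlement from state $s$. The controller is *$\eta$-safe* if $\bar y(s)\ge\theta(x)-\eta$ whenever $s$ is located at the node $x$.

**Lemma 3.** *An $\eta$-safe controller with an initial state $s_0$ at $v_0$ yields a subgame perfect finite-memory profile with $\mathbb E[\rho_l]\ge y_l(s_0)-k\eta-2k/N$.*

*Proof.* The leader simulates the controller with her lotteries and the actual chance moves. When it moves from a player's vertex to an edge, she recommends that edge and postpones all further lotteries until the edge has been taken. She pays nothing before absorption. After absorption she applies Lemma 2(a) and pays each follower an extra $\eta$.

When an edge $e$ is taken before absorption, in state $s$, the followers expect at least $\bar y(s)+\eta\ge\theta(e)$. After absorption, safety follows from Lemma 2(a). Now apply Lemma 1. ∎

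### 3.2 A two-player game over multipliers

The two-player game is played on one copy of the arena for each *level* $\lambda\in\Gamma$, starting at level $0$.

- The maximiser moves for all players. She must eventually stop, and stopping at $v$ on level $\lambda$ gives her $S(v,\lambda)$.
- Whenever an edge $e$ of a follower $p$ is taken, the minimiser may repeatedly *raise* $\lambda_p$ by $1/N$, up to $1$. Each raise *charges* the maximiser $\theta_p(e)/N$.

Write $\lambda^{+p}$ for the level after one such raise. The following lemma solves a single level. In it, $c(e)$ stands for the outcome of raising at $e$.

**Lemma 4.** *Given $S:V\to\mathbb Q$ and $c:E\to\mathbb Q\cup\{\infty\}$, one can compute in polynomial time a function $U:V\cup E\to\mathbb Q$ and a pure memoryless policy $\tau$ with the following properties.*

1. *$U(e)=\min\{c(e),U(w)\}$, where $w$ is the target of $e$.*
2. *$U(v)=\max\{S(v),\max_eU(e)\}$ at a player's vertex, and $U(v)=\max\{S(v),\sum_e\Delta(e)U(e)\}$ at a chance vertex. Here $e$ ranges over the edges leaving $v$.*
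3. *At each vertex, $\tau$ chooses an option that attains this maximum: it stops, takes an edge, or lets chance move. Following $\tau$ in the arena, one stops almost surely from every vertex.*

*Proof.* Let $R$ be a set of edges on which $c$ is finite. Consider the Markov decision process that ends with payoff $S(v)$ when one stops at $v$, and with payoff $c(e)$ when an edge $e\in R$ is taken. Let $U_R$ be its value over policies that end almost surely.

After adding a constant that makes all payoffs positive, this is a positive total-reward problem, and the following facts are standard [14]. The function $U_R$ satisfies property 2, where $U_R(e)=c(e)$ for $e\in R$ and $U_R(e)=U_R(w)$ otherwise. It is the least solution when "$=$" in property 2 is relaxed to "$\ge$". It can be computed in polynomial time, together with a pure memoryless policy that is optimal and ends almost surely from every vertex.

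Start with $R=\{e:c(e)<\infty\}$. While some $e\in R$ has a target $w$ with $U_R(w)\le c(e)$, remove $e$ from $R$. The old values satisfy the inequalities of the new process, so the values never increase. A removed edge therefore keeps the property $U_R(w)\le c(e)$. After at most $|E|$ rounds, $U=U_R$ satisfies properties 1 and 2, and $U(e)<U(w)$ holds exactly for $e\in R$.

Let $\tau$ be the optimal policy of the final process. Suppose that the Markov chain it induces on the whole arena has a recurrent class without a stopping vertex. On that class, $U(v)$ is at most the expectation of $U$ at the next vertex, and strictly less if an edge of $R$ can be taken. Averaging over the stationary distribution shows that the class uses no edge of $R$. Then $\tau$ does not end in the final process either, a contradiction. ∎

We define $U(\cdot,\lambda)$ and $\tau_\lambda$ by downward induction on $\sum_p\lambda_p$. If $e$ is an edge of follower $p$ and $\lambda_p<1$, let
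$$c(e,\lambda)=U(e,\lambda^{+p})-\theta_p(e)/N,\quad\text{rounded up to a multiple of }N^{-2}.$$
For all other edges let $c(e,\lambda)=\infty$. Then apply Lemma 4 to $S(\cdot,\lambda)$ and $c(\cdot,\lambda)$.

By properties 2 and 3, $-k\le U(v,\lambda)\le k+1$. Hence all finite $c(e,\lambda)$ have $O(\log(kN))$ bits. The number
$$U_0=U(v_0,0)$$
is therefore computed in time $|\Gamma|^2(|\mathcal G|+\log N)^{O(1)}$.

**Lemma 5.** $\mathrm{Val}(\mathcal G)\le U_0+k/N$.

*Proof.* Fix a safe profile and accompany its play with a level that starts at $0$. When an edge $e$ with target $w$ is taken, raise the level as long as $U(e,\lambda)<U(w,\lambda)$. Under this condition $c(e,\lambda)$ is finite, so the raise is possible, and
$$U(e,\lambda)=c(e,\lambda)\ge U(e,\lambda^{+p})-\theta_p(e)/N.$$

Let $v_t$, $\lambda^t$ and $Q_t$ be the vertex, the level and the total charge after $t$ steps. By Lemma 4, $U(v_t,\lambda^t)-Q_t$ is a bounded supermartingale. The level and the charge are eventually constant, say $\lambda^\infty$ and $Q$. Since $U\ge S$ on vertices, Lemma 2(b) gives
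$$U_0\ \ge\ \mathbb E[\rho_l]+\mathbb E[\lambda^\infty\cdot\bar\rho-Q]-k/N .$$
Moreover,
$$\lambda^\infty\cdot\bar\rho-Q=\frac1N\sum_p\ \sum_{\text{raises of }\lambda_p}\big(\rho_p-\theta_p(e)\big),$$
where $e$ is the edge at which the raise occurs. Whether the $j$-th raise of $\lambda_p$ occurs at a given edge is determined by the history ending with that edge. By safety, each of the at most $kN$ terms has non-negative expectation. ∎

### 3.3 From the two-player game to an equilibrium

For the converse bound, the leader follows the policies $\tau_\lambda$ and simulates the minimiser by lotteries. She raises $\lambda_p$ only when the constraint of $p$ is tight. The loss caused by a raise is then $1/N$ times an increment of a bounded martingale. The $N$ possible increments add up to $O(\sqrt N)$ in expectation, however long the play lasts.

**Lemma 6.** *There is a $0$-safe controller with state set $(V\cup E)\times\Gamma$ and initial state $s_0=(v_0,0)$ such that*
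$$y_l(s_0)\ge U_0-\frac kN-\frac k{2\sqrt N}.$$

*Proof.* For each $\lambda$ and each polytope $Z(g,C)$, fix a maximiser of $z_l+\lambda\cdot\bar z$ that has $z_p=1$ whenever $\lambda_p=1$. This is possible because increasing $I_p$ does not change the objective when $\lambda_p=1$. The default point also has this property.

In state $(v,\lambda)$ the controller follows $\tau_\lambda$. If $\tau_\lambda$ stops at $v$, the state is absorbing, and its label is one of these points that lies in $Z(v)$ and attains $S(v,\lambda)$.

Let $e$ be an edge with target $w$. If $e$ is an edge of follower $p$ and $\lambda_p<1$, the controller moves from $(e,\lambda)$ to $(e,\lambda^{+p})$ with probability $\alpha(e,\lambda)$, and to $(w,\lambda)$ otherwise. From any other state $(e,\lambda)$ it moves to $(w,\lambda)$.

*Choice of $\alpha$.* There are at most $kN$ raises, and each $\tau_\lambda$ stops almost surely. The chain is thus absorbed almost surely for every $\alpha$. Hence $y$ is the unique solution of a linear system and depends continuously on $\alpha$. By Brouwer's theorem, the map
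$$\alpha(e,\lambda)\ \mapsto\ \min\big\{1,\ \max\{0,\ \alpha(e,\lambda)+\theta_p(e)-y_p(e,\lambda)\}\big\}$$
has a fixed point. We use this fixed point as $\alpha$. Then $y_p(e,\lambda)>\theta_p(e)$ forces $\alpha(e,\lambda)=0$, and $y_p(e,\lambda)<\theta_p(e)$ forces $\alpha(e,\lambda)=1$.

We show $y_p(e,\lambda)\ge\theta_p(e)$ by downward induction on $\lambda_p$. If $\lambda_p=1$, all reachable settlements have $z_p=1$. If $\lambda_p<1$ and the inequality fails, then $\alpha(e,\lambda)=1$. This gives $y_p(e,\lambda)=y_p(e,\lambda^{+p})\ge\theta_p(e)$, a contradiction. So the controller is $0$-safe, and
$$\alpha(e,\lambda)>0\quad\Longrightarrow\quad y_p(e,\lambda)=\theta_p(e).\tag{1}$$

*The leader's payoff.* Let $z$, $\lambda^\infty$ and $Q$ be the final settlement, level and total charge. A step from a vertex preserves $U$ in expectation. At an edge we have $U(e,\lambda)\le U(w,\lambda)$ and, if a raise is possible,
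$$U(e,\lambda)\le U(e,\lambda^{+p})-\theta_p(e)/N+N^{-2}.$$
Thus the current value of $U$, minus the charges so far, plus $N^{-2}$ for each raise so far, is a bounded submartingale. It follows that
$$U_0\le\mathbb E[z_l]+\mathbb E[\lambda^\infty\cdot\bar z-Q]+k/N.\tag{2}$$

Let $s_t$ be the state of the controller at time $t$, and fix $p$. The process $Y_t=y_p(s_t)$ is a martingale with values in $[0,1]$ and limit $z_p$. Therefore
$$\mathbb E\sum_t(Y_{t+1}-Y_t)^2=\mathrm{Var}(z_p)\le 1/4 .$$

Let $T_p$ be the set of times at which $\lambda_p$ is raised, so $|T_p|\le N$. For $t\in T_p$, let $e_t$ be the edge at which $s_t$ is located. Then $\theta_p(e_t)=Y_t$ by (1). Also $\mathbb E[z_p\mid s_0,\dots,s_{t+1}]=Y_{t+1}$, and these states determine whether $t\in T_p$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{t\in T_p}\big(z_p-\theta_p(e_t)\big)=\mathbb E\sum_{t\in T_p}(Y_{t+1}-Y_t)\le\frac{\sqrt N}2 .$$
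Summing over $p$ and dividing by $N$ gives $\mathbb E[\lambda^\infty\cdot\bar z-Q]\le k/(2\sqrt N)$. Together with (2), this proves the lemma. ∎

*Proof of Theorem 2, parts 1 and 2.* Lemmas 3 and 6 give a subgame perfect profile with leader payoff at least $U_0-3k/N-k/(2\sqrt N)$. By Lemma 5, this payoff, $\mathrm{Val}(\mathcal G)$ and $U_0$ all lie in an interval of length
$$4k/N+k/(2\sqrt N)\le5k/\sqrt N=\varepsilon .$$
So the profile is an $\varepsilon$-incentive equilibrium, and $U_0$ is the required approximation.

Before absorption the leader retains $\lambda$. Afterwards she retains either the pair $(\lambda,g)$ or the fact that the default point was chosen. This suffices because $g$ and the current vertex determine the component. Including punishments, she uses at most $|\Gamma|+|\Gamma|^2+1+k$ memory states. ∎

### 3.4 Construction of $\varepsilon$-incentive equilibria

Brouwer's theorem does not give an efficient construction. We therefore use the controller of Lemma 6 only as a benchmark, and build another one by linear programming. The new controller runs in phases, each of which carries a promise $g$ to the followers. Let $n=|V|+|E|$ and
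$$\gamma=\frac{\varepsilon}{2k(2n+3)},\qquad \eta=(2n+2)\gamma,\qquad J=\Big\lceil\frac{k^2}{\gamma^2\varepsilon}\Big\rceil,\qquad\delta=\frac\gamma{J+1}.$$
Promises range over $\Lambda=(\delta\mathbb Z\cap[-\gamma,1])^k$.

For $0\le j\le J$, each node $x_0$ and each $g\in\Lambda$, we define a controller $\mathcal K_j(x_0,g)$ that starts at $x_0$, and a number $f_j(x_0,g)$. The *default choice* settles for the default point at the first vertex and has $f_j=-k$. We use it for $j=0$.

For $j>0$ let $X=\{x\in V\cup E:\theta(x)\le g+2\gamma\}$. An *exit* at $x\in X$ is one of the following, and each exit has a *point* $z$.

- A settlement $z\in Z(x)$, if $x$ is a vertex.
- An arc from $x$ to any node $x'$, followed by $\mathcal K_{j-1}(x',g')$ for some $g'\in\Lambda$. Its point is $z=(f_{j-1}(x',g');g')$.

The linear program assigns a non-negative mass to each exit. To each arc $a$ inside $X$ it assigns a mass $m(a)\ge0$ and a vector $\phi(a)\in\mathbb R^k$. Let $d(x)$ be the sum of $\text{mass}\cdot(\bar z-g)$ over the exits at $x$. The constraints are:

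- **(L1)** The masses form a flow from a unit source at $x_0$ to the exits. At a chance vertex, the total masses on the outgoing arcs, exits included, are proportional to $\Delta$.
- **(L2)** $|\phi_p(a)|\le\gamma\,m(a)$ for all $a$ and $p$.
- **(L3)** $d(x)\ge\sum_{a\text{ into }x}\phi(a)-\sum_{a\text{ out of }x}\phi(a)$ for all $x\in X$.

The objective is to maximise the sum of $\text{mass}\cdot z_l$ over all exits. The settlements at a vertex that come from one polytope $Z(\cdot,\cdot)$ are represented by their total mass and their mass-weighted sum. These are constrained by the homogenised description of the polytope, so the program is finite and linear.

If $x_0\notin X$ or the program is infeasible, we make the default choice. Otherwise $f_j(x_0,g)$ is the optimum, rounded down to a multiple of $\delta$. The controller $\mathcal K_j(x_0,g)$ has one new state for each node reachable from $x_0$ along arcs of positive mass in an optimal solution. It chooses arcs and exits in proportion to their masses.

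**Lemma 7.** *$\mathcal K_j(x_0,g)$ is an $\eta$-safe controller, and its initial state satisfies $y\ge(f_j(x_0,g);g)$.*

*Proof.* We use induction on $j$. The default choice is immediate.

In the other case, conservation of flow shows that unreachable nodes send no mass to exits or to reachable nodes, so we discard them. It also shows that an exit can be reached from every remaining node. An exit is therefore taken almost surely, and the masses are the expected numbers of traversals from $x_0$. By induction, the expected settlement after an exit dominates the point of that exit. This gives $y_l\ge f_j(x_0,g)$ at $x_0$.

Fix $p$, and let $W(x)$ be the expectation of $z_p-g_p$ at the exit when starting from $x$. Summing (L3) over all nodes gives $W(x_0)=\sum_xd_p(x)\ge0$. If $M(x)$ is the total mass passing through $x$, then
$$M(x)W(x)=d_p(x)+\sum_{a:\,x\to x'}m(a)W(x').\tag{3}$$

Let $t<0$ be a value of $W$. Let $t'$ be the minimum of $0$ and the next larger value of $W$, and put $B=\{x:W(x)\le t\}$. Let $m_{\rm in}$ and $m_{\rm out}$ be the sums of $m(a)$ over the arcs that enter and leave $B$. Since $x_0\notin B$, we have $m_{\rm in}>0$ and $m_{\rm out}\le m_{\rm in}$.

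Sum (3) over $B$. The arcs inside $B$ cancel, and (L2) and (L3) give
$$-2\gamma\, m_{\rm in}\le\sum_{x\in B}d_p(x)\le m_{\rm in}\,t-m_{\rm out}\,t'\le m_{\rm in}(t-t').$$
Thus $t'-t\le2\gamma$. As $W$ has at most $n$ values, $W\ge-2n\gamma$. Every new state, located at some $x\in X$, therefore has $y_p\ge g_p-2n\gamma\ge\theta_p(x)-\eta$. ∎

**Lemma 8.** *Let $y$ and $s_0$ refer to the controller of Lemma 6. For some $g\in\Lambda$ we have $f_J(v_0,g)\ge y_l(s_0)-\varepsilon/2-\gamma$.*

*Proof.* Merge the raises at an edge with the subsequent move to its target. This leaves $y$ unchanged, and all transitions before absorption now follow arcs.

A *phase* started in state $s$ ends with the first transition to a state $s'$ with $\|\bar y(s')-\bar y(s)\|_\infty>\gamma$, and the next phase starts in $s'$. If an absorbing state is met without such a transition, the phase ends by settling. Let $H_j(s)$ be the expectation of the quantity that equals $z_l$ if the chain settles within $j$ phases from $s$, and $-k$ otherwise.

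Let $g^j(s)\in\Lambda$ be obtained by rounding $\bar y(s)$ down to multiples of $\delta$ and subtracting $j\delta$. We claim that, for $s$ located at $x_0$,
$$f_j(x_0,g^j(s))\ge H_j(s)-j\delta .$$

This is clear for $j=0$. For $j>0$, we obtain a solution of the linear program from the phase started in $s$. A final transition to a state $s'$ at $x'$ becomes the exit to $\mathcal K_{j-1}(x',g^{j-1}(s'))$, and a settlement becomes the corresponding exit. Masses are expected numbers of traversals. Let $\phi(a)$ be the expected sum of $\bar y(s')-\bar y(s)$ over the traversals of $a$ that are not exits, where $s'$ is the state reached.

By $0$-safety, every node $x$ visited before the exit satisfies $\theta(x)\le\bar y(s)+\gamma\le g^j(s)+2\gamma$, so it belongs to $X$. Constraints (L1) and (L2) hold by construction.

By the martingale property, the right-hand side of (L3) is the mass-weighted sum of $\bar y(s')-\bar y(s)$ over the exits at $x$, with $\bar z$ in place of $\bar y(s')$ for a settlement. Constraint (L3) now follows from
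$$g^{j-1}(s')-g^j(s)\ge\bar y(s')-\bar y(s)\qquad\text{and}\qquad\bar z-g^j(s)\ge\bar z-\bar y(s).$$
By induction the objective is at least $H_j(s)-(j-1)\delta$. Rounding loses at most $\delta$, which proves the claim.

The increments of $\bar y$ over successive phases are orthogonal, so their squared Euclidean norms have expected sum at most $k/4$. The probability of not settling within $J$ phases is therefore at most $k/(4\gamma^2J)$. Since $z_l\le1$,
$$H_J(s_0)\ge y_l(s_0)-\frac{k(k+1)}{4\gamma^2J}\ge y_l(s_0)-\varepsilon/2 .$$
Finally, $J\delta\le\gamma$. ∎

*Proof of Theorem 2, part 3.* Compute all controllers $\mathcal K_j(x_0,g)$, storing each only once. There are $(|\mathcal G|/\varepsilon)^{O(k)}$ linear programs, each of size $(|\mathcal G|/\varepsilon)^{O(k)}$. Apply Lemma 3 to the controller $\mathcal K_J(v_0,g)$ with the largest $f_J(v_0,g)$.

We have $k\eta+\gamma\le\varepsilon/2$. By Lemmas 7 and 8, the leader gets at least $y_l(s_0)-2k/N-\varepsilon$. By Lemmas 5 and 6, this is at least $\mathrm{Val}(\mathcal G)-2\varepsilon$. Running the construction with $\varepsilon/2$ completes the proof. ∎

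## 4 Complexity

**Theorem 3.** *Consider games with rewards in $[0,1]$, public lotteries and any number $k$ of followers.*

1. *$\mathrm{Val}(\mathcal G)$ can be approximated within $\varepsilon$ in space polynomial in $|\mathcal G|$ and $1/\varepsilon$.*
2. *For every constant $0<\beta<1$, it is PSPACE-hard to distinguish $\mathrm{Val}(\mathcal G)=1$ from $\mathrm{Val}(\mathcal G)\le\beta$.*
3. *Under the exponential time hypothesis, there is no computable function $f$ for which $\mathrm{Val}(\mathcal G)$ can be approximated within $\varepsilon$ in time $f(k)(|\mathcal G|/\varepsilon)^{o(k)}$.*

*Parts 2 and 3 hold for games without chance vertices and with rewards in $\{0,1\}$, even if solutions of the games $\mathcal G_p$ are given.*

*Proof of part 1.* Solve each $\mathcal G_p$ by enumerating memoryless strategies. Compute $U(\cdot,\lambda)$ recursively from the levels $\lambda^{+p}$, recomputing levels instead of storing them, and obtain $S(\cdot,\lambda)$ by enumerating $\Gamma$. The recursion has depth at most $kN+1$, and each call uses polynomial space. ∎

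As in the NP-hardness proofs of [18,9], both reductions store information in what the followers have been guaranteed. To make this storage robust against lotteries and payments, we encode values as points on a parabola.

### 4.1 Register games

A register game has $K$ registers with values in $\{0,\dots,m\}$, and $R$ *teams* of followers. Each team has two followers $i^+$ and $i^-$ for each register $i$. A value $a$ is encoded by
$$\kappa(a)=\big(a/m,\ 1-(a/m)^2\big).$$
Unless stated otherwise, vertices belong to the leader and rewards are $0$.

The arena has an acyclic part, some sinks, and a *final cycle* through $K$ vertices. The $i$-th vertex of this cycle has one edge to the next vertex for each value $a$. That edge gives $1$ to the leader and $\kappa(a)$ to the pair $(i^+,i^-)$ of every team.

The acyclic part consists of choices of the leader and *tests* $T(i,b)$, where $b=(b^+,b^-)\in[0,1]^2$. A test passes through three vertices for each team in turn. Each has a continuing edge and an edge to a sink.

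- The first belongs to $i^+$. Its sink gives $b^+/K$ to this follower alone.
- The second belongs to $i^-$. Its sink gives $b^-/K$ to this follower alone.
- The third belongs to the leader. Its sink gives nothing to anyone.

A follower who continues can be held to $0$ by the next move. The values of the two followers at their own vertices are therefore exactly $b^+/K$ and $b^-/K$.

We call $T(i,\kappa(a))$ a *value test*. Let $M$ bound the number of value tests on a play. A play is *inconsistent* if it passes value tests for two different values of one register. Let $A$ be the event that the final cycle is reached, so that $r_l=\mathbf 1_A$.

Fix a safe profile and a team. Let $L$ be the sum of the incentives $\iota_p$ of this team, plus $1$ if the play ends in a sink attached to a vertex of this team. The variables $L$ of all teams sum to at most $1-\rho_l$.

A *witness* of a test $T(i,b)$ is a history of positive probability that ends with the continuing edge of this team's $i^+$ in that test. The next vertex belongs to $i^-$, and safety applies to both of its edges. Every witness $h$ therefore satisfies
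$$K\,\mathbb E[\rho_{i^+}\mid h]\ge b^+,\qquad K\,\mathbb E[\rho_{i^-}\mid h]\ge b^-.\tag{4}$$

**Lemma 9.**

*(a) The probability that the play is in $A$ and inconsistent is at most $2KMm^2\,\mathbb E[L]$.*

*(b) Let $m=1$. Suppose that $T(i,(\frac12,\frac12))$ is followed by a choice of $a\in\{0,1\}$ and then by $T(i,\kappa(a))$. Let $h$ be a witness of the first test, and let $B_a$ be the event that the play has a witness of this subsequent test $T(i,\kappa(a))$. Then*
$$\Pr(B_a\mid h)\le\tfrac12+3K\,\mathbb E[L\mid h].$$

*Proof.* (a) For $u=a/m$, define on $A$
$$D_i(a)=1+u^2-K(2u\,r_{i^+}+r_{i^-}).$$
Let $\xi$ be an accumulation point of the frequencies of the values chosen for register $i$ on the final cycle. Then $K(r_{i^+},r_{i^-})\le\sum_{a'}\xi(a')\kappa(a')$, and so
$$D_i(a)\ge\sum_{a'}\xi(a')\,(a-a')^2/m^2 .$$
In particular $D_i(a)\ge0$, and $D_i(a)+D_i(a')\ge1/m^2$ whenever $a\ne a'$.

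Every play satisfies
$$K(2u\rho_{i^+}+\rho_{i^-})\le1+u^2-\mathbf 1_AD_i(a)+2KL.$$
On $A$ this follows from the definition of $D_i(a)$. Outside $A$, the raw payoffs contribute at most $2$ to the left-hand side, and they contribute nothing unless the play ends in a sink of the team. By (4), every witness $h$ of $T(i,\kappa(a))$ thus satisfies
$$\mathbb E[\mathbf 1_AD_i(a)\mid h]\le2K\,\mathbb E[L\mid h].\tag{5}$$

Multiply (5) by $\Pr(h)$ and sum over all witnesses of value tests. An inconsistent play in $A$ contributes at least $1/m^2$ on the left. Each play is counted at most $M$ times on the right.

(b) On $A$ we have $K(r_{i^+}+r_{i^-})\le1$. This gives $D_i(0)\ge Kr_{i^+}$ and $D_i(1)\ge Kr_{i^-}$. Hence, on plays that extend $h$,
$$K\rho_{i^+}\le\mathbf 1_{B_1}+\mathbf 1_{A\cap B_0}D_i(0)+KL .$$
By (4) and (5), $\Pr(B_1\mid h)\ge\frac12-3K\,\mathbb E[L\mid h]$. The same argument with $i^-$ gives this bound for $B_0$. The claim follows because $B_0$ and $B_1$ are disjoint. ∎

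### 4.2 The reductions

*Proof of Theorem 3, part 2.* Consider a CNF formula whose $K$ variables are assigned in a fixed order, each either by an existential player or by a fair coin. It is PSPACE-hard to distinguish whether the optimal probability of satisfying the formula is $1$ or at most $\beta/2$. This follows from Shamir's public-coin protocol with perfect completeness [15] and the Cook–Levin theorem; see also [6].

Take $m=1$ and one register per variable. The acyclic part has one stage for each variable $i$, in order. If $i$ is random, the stage begins with $T(i,(\frac12,\frac12))$. In either case, the leader then chooses $a\in\{0,1\}$ and the play passes through $T(i,\kappa(a))$. After the variable stages comes one stage for each clause. There the leader chooses a literal of the clause, and the play passes through the value test that makes this literal true.

Suppose that the optimal probability is $1$. The leader follows a winning strategy, tosses fair coins for the random variables, chooses true literals, and repeats the assignment on the final cycle. She always recommends continuing and pays nothing. At every test each follower expects exactly his value, so the profile is safe and $\mathrm{Val}(\mathcal G)=1$.

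Now suppose that the optimal probability is at most $\beta/2$, and take a safe profile with $\mathbb E[\rho_l]\ge0$. Some team has $\mathbb E[L]\le1/R$, and we fix it.

If the play has a witness for the value test of variable stage $j$, let $P_j$ be the optimal probability of satisfying the formula given the first $j$ chosen values. Otherwise let $P_j=0$. Let $P_0\le\beta/2$ be the initial optimal probability. At an existential stage, $P_j\le P_{j-1}$. At a random stage, Lemma 9(b) gives
$$\mathbb E[P_j]\le\mathbb E[P_{j-1}]+6K\,\mathbb E[L].$$
A play in $A$ that is not inconsistent has $P_K=1$. With Lemma 9(a), we obtain
$$\mathbb E[\rho_l]\le\Pr(A)\le\beta/2+(6K^2+2KM)/R .$$
For $R=\lceil2(6K^2+2KM)/\beta\rceil$, this is at most $\beta$. ∎

*Proof of Theorem 3, part 3.* Under the exponential time hypothesis, the existence of a $K$-clique in a graph with vertex set $\{0,\dots,m\}$ cannot be decided in time $f(K)m^{o(K)}$ [4]. We may assume that $K\ge2$ and that the graph has an edge and no loops.

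Take $R=1$, so that $k=2K$. For each pair $i<j$ of registers there is one stage. In it, the leader chooses an ordered pair $(a,a')$ of adjacent vertices, and the play passes through $T(i,\kappa(a))$ and $T(j,\kappa(a'))$. Thus $M=K(K-1)$.

A clique gives a safe pure profile without payments in which the leader earns $1$. If there is no clique, every play in $A$ is inconsistent. Lemma 9(a) then gives, for every safe profile,
$$\mathbb E[\rho_l]\le\Pr(A)\le2KMm^2\big(1-\mathbb E[\rho_l]\big).$$
Hence $\mathrm{Val}(\mathcal G)\le1-1/(1+2KMm^2)$. Both $|\mathcal G|$ and the inverse of this gap are polynomial in $K$ and $m$, which proves the claim. ∎

In both reductions all rewards are multiples of $1/(2Km^2)$. Replace every edge by a path of length $2Km^2$ through new vertices of the leader, with rewards in $\{0,1\}$ that have the same averages. This preserves the raw payoffs and the followers' values at their own vertices, so the arguments above still apply.

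The games $\mathcal G_p$ on these arenas are solvable in polynomial time, by backward induction from the sinks and the final cycle. This proves the last sentence of Theorem 3.

## 5 Discussion

For a fixed number of followers, two-player zero-sum games remain the only subroutine needed beyond polynomial time when chance vertices and public lotteries are added, provided that the leader accepts an inverse-polynomial loss. For an unbounded number of followers, lotteries raise the complexity from NP-complete [9] to PSPACE-complete, even for approximation. Payments are what allow the multipliers to be capped at $1$. At that level the leader can satisfy a follower at no cost in the two-player game, which bounds the number of raises.

The results have three limits. The exact existence theorem of [9] does not extend to lotteries, by Theorem 1, and we do not decide exact thresholds. The profile with small memory in Theorem 2 comes from a fixed-point argument, and the profile that we construct may be larger. Finally, our upper bounds use public lotteries. They do not cover pure profiles on stochastic arenas, or profiles in which each follower must randomise on his own.
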